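# The Cost of Converting Fourier Networks into ReLU Networks

Claude

*Autonomous unpublished manuscript*

### Sharp depth estimates for wide networks and for high-dimensional inputs

---

**Abstract**

Consider a residual Fourier network of width $W_F$ and depth $L_F$ whose frequencies and amplitudes are bounded by $B$. For one input variable, Davis and Motamed approximate it within $\varepsilon$ by a ReLU network of width $O(W_F)$ and depth cubic in $L_F$. We determine the optimal depth in two regimes, for ReLU networks with unrestricted weights. Put $n=L_F\log_2(BW_F)+\log_2\varepsilon^{-1}$.

If $B$, the input dimension $d$, and $\eta>0$ are fixed and $W_F\ge n^{d+\eta}$, then width $O(W_F)$ and depth $O(n/\log W_F)$ suffice. This depth is linear in $L_F$. In any dimension, if every layer may read the input, width $W$ and depth $O\big(n/\log(1+W/(W_FL_F))\big)$ suffice for $W_F\lesssim W\lesssim BW_F^2L_F$. At width of order $W_F$, this depth is quadratic in $L_F$. Both estimates hold in the uniform norm.

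We prove a lower bound in $L^1$, valid once $B$, $L_F$, and $\varepsilon^{-1}$ exceed an absolute constant. It shows that the first depth is optimal up to a constant factor, and that the second is optimal when $d\ge W_FL_F$.

*keywords:* residual Fourier networks, ReLU networks, lower bounds, width-depth trade-offs, online arithmetic

---

**Intended audience.** The paper is written for readers interested in the approximation theory of neural networks. The proofs use elementary analysis, convexity, and probability.

## Prologue: What this paper does and does not prove

Error estimates for Fourier networks can be transferred to ReLU networks by approximating one network with the other. The survey [1] takes this route. Its Lemma 9 shows, for one input variable and bounded parameters, that uniform accuracy $\varepsilon$ is reached with

$$
W\le C\,W_F,\qquad L\le C\,L_F^3\,\log_2^2(W_FL_F)\,\log_2^2\varepsilon^{-1}. \tag{1}
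$$

Because of the cube, the final estimate [1, Theorem 4] controls $WL^{1/3}$ rather than $WL$. Two questions arise.

1. *Depth:* At width of order $W_F$, what is the smallest possible exponent of $L_F$ in (1)?
2. *Trade-off:* How much depth can be saved by widening the ReLU network?

The exponent turns out to be one for wide networks in fixed dimension, and two in high dimension. In high dimension we also answer the second question, over a range of widths and up to absolute constants.

- **Chapter 1** defines the networks, reviews earlier work, and states the results.
- **Chapter 2** constructs ReLU networks that work on many Fourier blocks at once.
- **Chapter 3** proves the lower bound.

For narrow Fourier networks in low dimension we improve (1) but do not determine the optimal depth. **Chapter 4** discusses this gap.

## Chapter 1: Networks and main results

This chapter formulates the conversion as a worst-case approximation problem and states upper and lower bounds for it.

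### 1. Fourier and ReLU networks

Let $X=[-1,1]^d$, equipped with normalized Lebesgue measure. Logarithms are to base 2 unless a base is shown. The letters $C,c$ denote positive absolute constants unless stated otherwise.

**Residual Fourier networks.** As in [1, 2], such a network realizes $z_{L_F}$, where $z_0=0$ and

$$
z_\ell(x)=z_{\ell-1}(x)+g_\ell(x)+\gamma_\ell(z_{\ell-1}(x)),\qquad \ell=1,\dots,L_F,
$$

$$
g_\ell(x)=\Re\sum_{j=1}^{W_F}c_{\ell j}\,e^{\mathrm i\,\omega_{\ell j}\cdot x},\qquad
\gamma_\ell(z)=\Re\sum_{j=1}^{W_F}c'_{\ell j}\,e^{\mathrm i\,\omega'_{\ell j}z},\qquad \gamma_1=0 .
$$

For $B\ge2$, let $\mathcal F$ be the set of these functions for which all of $|c_{\ell j}|$, $|c'_{\ell j}|$, $\|\omega_{\ell j}\|_1$, and $|\omega'_{\ell j}|$ are at most $B$. The domain $[-D,D]$ used in [1] is covered by replacing $B$ with $BD$. For $\varepsilon\in(0,1/2)$, we write

$$
\Lambda=BW_F,\qquad R=2\Lambda L_F,\qquad n=L_F\log\Lambda+\log\varepsilon^{-1}.
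$$

Every state satisfies $|z_\ell|\le R$.

**ReLU networks with a source channel.** Let $\sigma(t)=\max\{0,t\}$. The class $\mathcal S_{W,L}$ consists of the affine functions of $(y_L,x)$, where $y_0=0$ and

$$
y_k=\sigma(M_k\,y_{k-1}+S_k\,x+\beta_k)\in\mathbb R^W,\qquad k=1,\dots,L.
$$

The weights are arbitrary real numbers. Every layer may read $x$, as in the special networks of [1], but we do not count the source channel in the width. The standard networks $\mathcal N_{W,L}$, in which only the first layer reads $x$, satisfy

$$
\mathcal N_{W,L}\subset\mathcal S_{W,L}\subset\mathcal N_{W+d,L}\quad\text{on }X.
$$

In fixed dimension the distinction therefore affects only constants.

**Optimal depth.** Let $L_p(W)$ be the least $L\ge1$ such that every $f\in\mathcal F$ has an approximant $\Phi\in\mathcal S_{W,L}$ with $\|f-\Phi\|_{L^p(X)}\le\varepsilon$. Then $L_1(W)\le L_p(W)\le L_\infty(W)$ for $1\le p\le\infty$.

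### 2. Earlier work

**Background and overview.** Residual Fourier networks were analyzed in [2], and the idea of transferring their estimates to ReLU networks comes from [3]. The proof of (1) replaces each cosine by a ReLU network of the type constructed in [4] and evaluates the blocks one after another. An error may be multiplied by a power of $\Lambda$ in every block, so each cosine is computed to order $n$ bits.

Sharper approximations of individual analytic functions, such as those in [5], cannot make this method linear in $L_F$. A single cosine at that accuracy needs depth of order at least $n/\log W$ [6], and the method pays this cost $L_F$ times.

**Works comparing activation functions.** Simulations between activation functions that allow an unspecified polynomial increase in size are classical [7], as is constant-depth arithmetic with threshold gates [8]. Here the width is prescribed up to a constant factor. In the opposite direction, many smooth activations simulate ReLU networks with constant overhead in both width and depth [9].

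### 3. Complexity estimates

**Theorem 1.** *There is an absolute integer $C_0$ such that, for all $d,W_F,L_F\ge1$ and all $W\ge C_0W_F$,*

$$
L_\infty(W)\le C\left(L_F+\frac{n}{\log(1+W/N)}\right),\qquad N=W_FL_F .
$$

*If $d=1$, the same estimate holds with $N=W_F+L_F\log(2W_F)$.*

**Theorem 2.** *Fix $d\ge1$, $B\ge2$, and $\eta>0$. There is an integer $C_1=C_1(d,B,\eta)$ such that, whenever $W_F\ge n^{d+\eta}$,*

$$
L_\infty(C_1W_F)\le C_1\left(L_F+\frac{\log\varepsilon^{-1}}{\log W_F}\right).
$$

**Theorem 3.** *Suppose that $B$, $L_F$, and $\varepsilon^{-1}$ exceed a sufficiently large absolute constant. Then, for all $d,W_F,W\ge1$,*

$$
L_1(W)\ge \frac{c\,n}{\log\big(1+W/\min\{d,W_FL_F\}\big)} .
$$

*Moreover, there is an $f\in\mathcal F$ such that every feed-forward ReLU network within $\varepsilon$ of $f$ in $L^1(X)$, with arbitrary skip connections, has at least $c\,n\min\{d,W_FL_F\}$ neurons.*

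**Corollary 1.** *Assume the hypothesis of Theorem 3, and let $1\le p\le\infty$.*

*(i) If $d\ge W_FL_F$ and $C_0W_F\le W\le C_0BW_F^2L_F$, then, with absolute constants,*

$$
L_p(W)\asymp\frac{L_F\log(BW_F)+\log\varepsilon^{-1}}{\log\big(1+W/(W_FL_F)\big)} .
$$

*In particular, $L_p(C_0W_F)\asymp L_F^2\log(BW_F)+L_F\log\varepsilon^{-1}$.*

*(ii) If $W_F\ge n^{d+\eta}$, then, with constants depending on $d,B,\eta$,*

$$
L_p(C_1W_F)\asymp L_F+\frac{\log\varepsilon^{-1}}{\log W_F}.
$$

*Proof.* In (i), we have $\log(1+W/(W_FL_F))\le C\log\Lambda\le Cn/L_F$. The second term in Theorem 1 therefore dominates the first, and Theorem 3 matches it. For (ii), combine Theorems 2 and 3. ∎

**Remark 1.** Take $d=1$ and $B$ fixed, with the scaling $W_F\asymp L_F^2$ and $W_FL_F\asymp\varepsilon^{-2}$ from the setting of [1, Theorem 4]. Then $n=O(L_F\log L_F)$, so Theorem 2 applies with $\eta=1/2$ for small $\varepsilon$. It gives a standard ReLU network with

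$$
W=O(W_F),\qquad L=O(L_F).
$$

In this setting, the cube and both logarithmic factors in (1) can be removed.

**Remark 2.** The quadratic depth in Corollary 1(i) refers to a width that excludes the source channel. The underlying neuron count does not depend on this convention. For $d=W_FL_F$, Theorem 1 gives standard networks of width $O(W_FL_F)$ and depth $O(n)$. Under the hypothesis of Theorem 3, no feed-forward architecture improves their number of neurons by more than a constant factor in the worst case.

## Chapter 2: Pipelined ReLU networks

This chapter proves Theorems 1 and 2. The leading digits of $z_\ell$ can be estimated from the leading digits of $z_{\ell-1}$, so a block may start long before its predecessor has finished. This is the principle of online arithmetic [10].

We combine it with digit-by-digit rotations as in CORDIC [11], tensor-train representations of functions [12], and Taylor expansions of decreasing order as in the bit-burst method (see [13]). Since ReLU networks are continuous, they cannot select digits exactly, and a further device is needed for that purpose.

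### 4. Proof of the upper bounds

The proof has four steps.

**Step 1.** Represent a trigonometric sum by matrices indexed by digits.

**Step 2.** Evaluate this representation continuously from improving estimates of its argument.

**Step 3.** Run the blocks concurrently with staggered starting times.

**Step 4.** Choose the base and the delay.

#### 4.1 Step 1: Digit representations

Fix integers $b\ge2$ and $m\ge1$ and a number $H\ge1$. Put $h_k=Hb^{-k}$.

A *digit representation* of $G:\mathbb R\to\mathbb R$ with ranks $r_0\ge\dots\ge r_m\ge1$ consists of vectors $v_k(j)\in\mathbb R^{r_k}$ for $j\in\mathbb Z$, matrices $A_k(a)$ for $a\in\{0,\dots,b-1\}$, and linear functionals $\lambda_k$, such that

$$
v_k(bj+a)=A_k(a)\,v_{k-1}(j)\quad(1\le k\le m),\qquad
|\lambda_k(v_k(j))-G(jh_k)|\le h_m\quad(0\le k\le m).
$$

**Lemma 1.** *Let $G(u)=\Re\sum_{\nu=1}^sc_\nu e^{\mathrm i\omega_\nu u}$.*

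*(i) $G$ has a digit representation with all ranks equal to $2s$.*

*(ii) Suppose that $|\omega_\nu|\le B$ and $\sum_\nu|c_\nu|\le b^m$, and put $k_0=\lceil\log_b(BH)\rceil$. Then $G$ has a digit representation with $r_k\le 2s$ and*

$$
r_k\le C(BH+m\log b)\quad(k\le k_0),\qquad r_k\le \frac{Cm}{k-k_0}\quad(k_0<k\le m).
$$

*The ranks depend only on $s,b,m,B,H$.*

*Proof.* For (i), take $v_k(j)=(c_\nu e^{\mathrm i\omega_\nu jh_k})_\nu\in\mathbb C^s\cong\mathbb R^{2s}$. Since $(bj+a)h_k=jh_{k-1}+ah_k$, appending the digit $a$ multiplies coordinate $\nu$ by $e^{\mathrm i\omega_\nu ah_k}$. The sum of the real parts is exactly $G(jh_k)$.

For (ii), define the nonincreasing sequence

$$
\tau_k=\lceil 6BH+4m\log b\rceil\quad(k\le k_0),\qquad \tau_k=\Big\lceil \frac{4m}{k-k_0}\Big\rceil\quad(k>k_0).
$$

For a power series $F(t)=\sum_\mu F_\mu t^\mu$, put $\|F\|_k=\sum_\mu|F_\mu|h_k^\mu$. Let $\Pi_k$ denote truncation to degree less than $\tau_k$. Truncation does not increase the norm. Since $(a+1)h_k\le h_{k-1}$, we also have

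$$
\|F(ah_k+\cdot)\|_k\le\|F\|_{k-1}. \tag{2}
$$

Let $G_{k,j}(t)=G(jh_k+t)$. Its Taylor coefficients are at most $b^mB^\mu/\mu!$ in modulus, so

$$
\|G_{k,j}-\Pi_kG_{k,j}\|_k\le b^m\sum_{\mu\ge\tau_k}\frac{(Bh_k)^\mu}{\mu!}\le 2b^{-3m}. \tag{3}
$$

For $k\le k_0$, the last inequality uses $(eBH/\mu)^\mu\le2^{-\mu}$. For $k>k_0$, it uses $Bh_k\le b^{-(k-k_0)}\le1/2$.

Use the representation from (i) as long as $2s\le\tau_k$. At the first $k$ where this fails, switch to the coefficient vector of $P_{k,j}=\Pi_kG_{k,j}$, which is a real-linear function of the vector in (i). From then on, define

$$
P_{k,bj+a}=\Pi_k\big[P_{k-1,j}(ah_k+\cdot)\big].
$$

This recursion is linear for each $a$. By (2), (3), and induction,

$$
\|P_{k,j}-G_{k,j}\|_k\le 2(m+1)b^{-3m}\le b^{-m}\le h_m .
$$

Let $\lambda_k$ return the constant coefficient. The ranks are $r_k=\min\{2s,\tau_k\}$. ∎

#### 4.2 Step 2: A continuous online unit

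To avoid discontinuous rounding, we follow several neighboring grid points simultaneously. A register changes from one grid point to another only where its contents are not needed.

**Lemma 2.** *Let $G$ be Lipschitz and have a digit representation with ranks $r_k$, and let $H\le R$. There are ReLU networks, called steps $0,\dots,m$, with the following properties.*

- *Step $k$ reads a number $\tilde u_k$ and the outputs of step $k-1$, if $k\ge1$.*
- *Every step has depth at most $C$. Step $0$ has width at most $C(R/H+r_0)$, and step $k\ge1$ has width at most $Cb\,r_{k-1}$.*
- *If $|u|\le R$ and $|\tilde u_{k'}-u|\le h_{k'}$ for all $k'\le k$, then one output $\tilde G_k$ of step $k$ satisfies*

$$
|\tilde G_k-G(u)|\le(7\operatorname{Lip}(G)+1)\,h_k .
$$

*Proof.* Put $t_k=u/h_k$ and $\tilde t_k=\tilde u_k/h_k$. Then $t_k=bt_{k-1}$ and $|\tilde t_k-t_k|\le1$.

For each residue $i$ modulo 14, we keep a register $(w_i,j_i,V_i)$ with a flag $w_i\in[0,1]$. After step $k$, the following will hold.

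(a) If $w_i>0$, then $j_i$ is an integer congruent to $i$, $|j_i-t_k|<7$, and $V_i=v_k(j_i)$.

(b) If $j\equiv i$ and $|j-t_k|\le4$, then $w_i=1$ and $j_i=j$.

*Initialization.* On each of the disjoint intervals $|\tilde t_0-j|\le6$ with $j\equiv i$, set

$$
w_i=\min\{1,\,6-|\tilde t_0-j|\},\qquad j_i=j,\qquad V_i=v_0(j).
$$

Interpolate linearly between these intervals. Then (a) and (b) hold. All these functions of $\tilde t_0\in[-2R/H,2R/H]$ are continuous and piecewise linear with integer breakpoints. Hence they are affine combinations of the same $O(R/H)$ neurons $\sigma(\tilde t_0-j)$.

*Update.* For each residue $i$ and digit $a$, compute

$$
\chi_{ia}=\min\{w_i,\ \sigma(7-|bj_i+a-\tilde t_k|)\},\qquad
\chi'_{ia}=\min\{w_i,\ \sigma(6-|bj_i+a-\tilde t_k|)\}.
$$

We use, componentwise, the gate

$$
\Gamma(\chi,y)=\sigma\big(y-K(1-\chi)\big)-\sigma\big(-y-K(1-\chi)\big).
$$

For $|y|\le K$, it equals $y$ when $\chi=1$ and $0$ when $\chi=0$. All quantities computed so far are continuous functions of $(\tilde u_0,\dots,\tilde u_k)\in[-2R,2R]^{k+1}$. We can therefore choose $K$ to bound every input of the gate. The new register $i'$ is

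$$
w_{i'}=\sum_{bi+a\equiv i'}\chi'_{ia},\qquad
(j_{i'},V_{i'})=\sum_{bi+a\equiv i'}\Gamma\big(\chi_{ia},\,(bj_i+a,\ A_k(a)V_i)\big),
$$

where the right-hand sides use the old registers.

If $\chi_{ia}>0$ in this sum, then by (a) the number $bj_i+a$ is an integer congruent to $i'$ in the open interval $(\tilde t_k-7,\tilde t_k+7)$. There is at most one such integer, and it determines $(i,a)$. Thus at most one pair contributes, and $w_{i'}\in[0,1]$.

Next, for integers $j$ and digits $a$,

$$
|bj+a-t_k|\le7\quad\Longrightarrow\quad |j-t_{k-1}|\le\frac{7+b-1}{b}\le4. \tag{4}
$$

Suppose that the new flag $w_{i'}$ is positive. The contributing pair has $|bj_i+a-\tilde t_k|<6$, and hence $|bj_i+a-t_k|<7$. By (4) and the old property (b), we have $w_i=1$. Therefore $\chi_{ia}=1$, which proves (a).

Now suppose that $j'=bj+a$ satisfies $|j'-t_k|\le4$. By (4), the old register $i\equiv j$ has flag $1$ and holds $j$. Since $|j'-\tilde t_k|\le5$, we get $\chi_{ia}=\chi'_{ia}=1$. This proves (b).

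*Output.* Choose $K'$ larger than twice a uniform bound on all $|\lambda_k(V_i)|$, and put

$$
\tilde G_k=\max_i\{\lambda_k(V_i)-K'(1-w_i)\}.
$$

By (b), some flag equals $1$, so registers with flag $0$ do not attain the maximum. By (a), every register with a positive flag satisfies

$$
|\lambda_k(V_i)-G(u)|\le7\operatorname{Lip}(G)h_k+h_m.
$$

This bounds $\tilde G_k$ from above, and a register with flag $1$ bounds it from below.

Absolute values, minima of two numbers, and maxima of 14 numbers are ReLU networks of constant size. Values are carried forward using $y=\sigma(y)-\sigma(-y)$. An update has $14b(r_k+1)$ gates, and the size bounds follow. ∎

#### 4.3 Step 3: Running the blocks concurrently

Given $b\ge2$ and $1\le H\le R$, we now set

$$
\Delta=\lceil\log_b(16\Lambda^2)\rceil,\qquad m=L_F(\Delta+1)+\lceil\log_b(H/\varepsilon)\rceil .
$$

Since $\log(H/\varepsilon)\le 3n$, we have

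$$
m\le C\,(L_F+n/\log b). \tag{5}
$$

**Lemma 3.** *Suppose that the blocks of $f\in\mathcal F$ are written as*

$$
z_\ell=z_{\ell-1}+\sum_{\nu=1}^{J}G_{\ell\nu}(u_{\ell\nu}),\qquad J\le2W_F,\qquad \sum_\nu\operatorname{Lip}(G_{\ell\nu})\le2\Lambda^2,
$$

*where each $u_{\ell\nu}$ is either $z_{\ell-1}$ or a linear form in $x$ bounded by $R$ on $X$. Suppose that every $G_{\ell\nu}$ has a digit representation with ranks $r_k$, and put $r_{-1}=r_0$.*

*Let $q\in\{1,\dots,L_F\}$ and $T=\lceil m/q\rceil$. Then $f$ is uniformly within $\varepsilon$ of a member of $\mathcal S_{W,L}$ with*

$$
L\le C\,\frac{L_F\,m}{q},\qquad W\le CJ\Big(\frac RH+b\,\max_{\mathcal K}\sum_{k\in\mathcal K}r_{k-1}\Big),
$$

*where $\mathcal K$ ranges over the arithmetic progressions of difference $T$ in $\{0,\dots,m\}$.*

*The same holds if each block has one further summand, depending only on $x$, whose value is supplied to the network with error at most $h_m$.*

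*Proof.* Assign a unit from Lemma 2 to each $G_{\ell\nu}$. Pad all steps to the same depth, and call that many consecutive layers a *round*. Put $m_\ell=m-(\ell-1)\Delta$. For $0\le k\le m_\ell$, the units of block $\ell$ perform step $k$ in round $(\ell-1)T+k$.

In that step, linear forms are read exactly from the source channel. For $z_{\ell-1}$, the block uses the latest estimate produced by block $\ell-1$ in an earlier round. The first block uses the exact value $z_0=0$. The block estimates $z_\ell$ by adding the outputs of its units, and the supplied summand if present, to its estimate of $z_{\ell-1}$.

We claim that the error in $z_\ell$ after step $k$ is at most $h_{k-\Delta}$, and argue by induction on $\ell$. Note that $T\ge m/L_F\ge\Delta+1$. For $\ell\ge2$, the estimate of $z_{\ell-1}$ read in step $k$ therefore comes from step

$$
\min\{k+T-1,\ m_{\ell-1}\}\ge k+\Delta
$$

of block $\ell-1$. Its error is at most $h_k$, so Lemma 2 applies to every unit. As $J\le\Lambda$, the error in $z_\ell$ is at most

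$$
(2+14\Lambda^2+J)\,h_k\le16\Lambda^2h_k\le h_{k-\Delta}.
$$

This proves the claim. The final error is at most $h_{m-L_F\Delta}\le\varepsilon$.

There are at most $L_FT+m+1\le CL_Fm/q$ rounds. In any round, the step numbers of the active blocks form a progression of difference $T$, and at most one block is at step $0$. Since $T>\Delta$, the blocks finish in order. Apart from the active blocks, we thus need to store only the output of the block that finished last. Lemma 2 now gives the width bound. ∎

#### 4.4 Step 4: Choice of parameters

**Proof of Theorem 1.** Take $H=R$. We first show that, for all $b\ge2$ and $1\le q\le L_F$, there is an approximant with

$$
\text{width}\le C_2\,b\,(W_F+q\kappa),\qquad \text{depth}\le C_2\,\frac{L_F}{q}\Big(L_F+\frac n{\log b}\Big). \tag{6}
$$

Here $C_2$ is an absolute integer, $\kappa=W_F$ in any dimension, and $\kappa=\log(2W_F)$ is allowed when $d=1$.

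*Any dimension.* Treat each of the $2W_F$ terms of a block as a separate function, with argument $\omega_{\ell j}\cdot x$ or $z_{\ell-1}$. By Lemma 1(i), all ranks equal 2. Each progression in Lemma 3 has at most $q+1$ elements. Together with (5), this gives (6).

*Dimension one.* Take $J=2$, with the functions $g_\ell$ and $\gamma_\ell$. Their amplitudes sum to at most $\Lambda\le b^m$, so Lemma 1(ii) applies. It does so with $k_0\le\Delta+1+\log_bL_F$. We have

$$
T\ge \frac{L_F\Delta}{q},\qquad \Delta\ge\log_b(2W_F),\qquad \log L_F\le\log(2W_F)+\frac{L_F}{W_F}.
$$

Together with $T\ge\Delta+1$, these give

$$
\frac{k_0}{T}\le1+\frac q{L_F}\cdot\frac{\log L_F}{\log(2W_F)}\le2+\frac q{W_F}.
$$

A progression has at most $2+k_0/T$ elements with $k\le k_0+T$. Their ranks add up to at most $C(W_F+q)$. The $i$-th remaining element has $k-1-k_0\ge iT$, and $i\le q$. The remaining ranks therefore add up to at most

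$$
C\sum_{i=1}^q\min\{W_F,q/i\}\le C\int_0^q\min\{W_F,q/t\}\,dt=Cq(1+\ln W_F).
$$

This proves (6) with $\kappa=\log(2W_F)$.

*Optimization.* Put $C_0=4C_2$ and $N'=W_F+L_F\kappa$. In both cases $\kappa\le W_F$ and $N\le N'\le2N$.

If $W\ge2C_2N'$, take $q=L_F$ and $b=\lfloor W/(C_2N')\rfloor$. Then $\log b\ge c\log(1+W/N)$, and (6) gives the theorem.

Otherwise, take $b=2$ and $q=\min\{L_F,\lfloor W/(4C_2\kappa)\rfloor\}\ge1$. The width in (6) is at most $W$, and $L_F/q\le CN/W$. Since $L_F\le n$, the depth is at most

$$
C\,\frac{nN}{W}\le \frac{Cn}{\log(1+W/N)}. \qquad ∎
$$

**Proof of Theorem 2.** Constants in this proof may depend on $d,B,\eta$. The hypothesis implies $W_F\ge2$ and $L_F\le n\le W_F$. Take

$$
b=\lceil W_F^{\eta/(d+\eta)}\rceil,\qquad H=2BL_F,\qquad q=L_F .
$$

Then $\log b\asymp\log W_F$, $bn^d\le2W_F$, and $R/H=W_F$. By (5), we have $m\le Cn/\log W_F$, and hence $h_m\ge2^{-Cn}$.

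*The input terms.* We first compute all the $g_\ell(x)$ from one shared set of features. Let $\xi_1,\dots,\xi_D$ be the Chebyshev nodes in $[-B,B]$, with Lagrange polynomials $p_\mu$. For $|\omega|\le B$ and $|t|\le1$, the interpolation remainder formula and the standard bound on the Lebesgue constant give

$$
\Big|e^{\mathrm i\omega t}-\sum_{\mu}p_\mu(\omega)e^{\mathrm i\xi_\mu t}\Big|\le\frac{2(2B)^D}{D!},\qquad \sum_\mu|p_\mu(\omega)|\le D .
$$

Take $D=\lceil Cn\rceil$ with $C$ large, and multiply these approximations over the $d$ coordinates. Every $g_\ell$ is then within $h_m/2$ of a linear combination of the same $2D^d$ functions

$$
\cos(\xi\cdot x),\quad \sin(\xi\cdot x),\qquad \xi\in\{\xi_1,\dots,\xi_D\}^d .
$$

The absolute values of the coefficients sum to at most $2\Lambda D^d\le2^{Cn}$.

Apply Lemmas 1(i) and 2 to each feature with exact input, using $dB$ in place of both $H$ and $R$. For any fixed $C'$, this gives accuracy $2^{-C'n}$ with width $O(b)$ and depth $O(n/\log b)$. Running these networks in parallel yields every $g_\ell(x)$ within $h_m$, with total width $O(bn^d)=O(W_F)$. We carry the $L_F$ results forward in $2L_F\le2W_F$ neurons.

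*The state terms.* Apply Lemma 3 with $J=1$, the function $\gamma_\ell$, and the supplied summand $g_\ell(x)$. In Lemma 1(ii), we now have $k_0=\lceil\log_b(2B^2L_F)\rceil=O(1)$ and $BH=O(n)$. Hence

$$
\sum_{k=0}^m r_k\le C\big(n+m\log(2m)\big)\le Cn .
$$

The width is $O(W_F+bn)=O(W_F)$. The depth is

$$
O(m)=O\Big(\frac{n}{\log W_F}\Big)=O\Big(L_F+\frac{\log\varepsilon^{-1}}{\log W_F}\Big). \qquad ∎
$$

## Chapter 3: Fourier networks that are hard to convert

This chapter proves Theorem 3. Half of the blocks build a strongly convex function of many variables, and the other half magnify small changes in its value. A ReLU approximant must then have many small affine pieces.

Counting affine pieces against oscillation or curvature is a standard method [6, 14, 15]. A product of dimension and logarithmic accuracy also appears in polyhedral approximation of the second-order cone [16]. To obtain a bound in $L^1$, we use two ideas from random dynamics: random shifts of a circle map [17], and negative moments of the distance between two orbits [18].

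### 5. Proof of the lower bound

**Assumptions.** We assume that $B\ge2\pi$ and $L_F\ge2$. Put

$$
k=\lfloor L_F/2\rfloor\ge L_F/3,\qquad d'=\min\{d,kW_F\}.
$$

Our targets depend only on the first $d'$ coordinates. By Fubini's theorem, the other coordinates of an approximant can be fixed without increasing its $L^1$ error. Until the last line of the proof, we may thus assume that $d=d'$.

The proof has four steps.

**Step 1.** Show that a network with few affine pieces is affine on many long segments.

**Step 2.** Construct two targets in $\mathcal F$.

**Step 3.** Bound the error along long segments from below.

**Step 4.** Compare the resulting counts.

#### 5.1 Step 1: Cells and chords

A *cell* of a ReLU network is a nonempty set of inputs in $X$ on which a given collection of neurons is positive and all others vanish. The cells are convex, they partition $X$, and the network is affine on each of them. A feed-forward network with $U$ neurons has at most $2^U$ cells.

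We use the classical fact that $W$ affine functions on $\mathbb R^d$ have at most $\sum_{j\le d}\binom Wj$ patterns of positive and nonpositive values; see, for example, [19]. This sum is at most $(1+W/d)^{2d}$. Indeed, for $W\le d$ it equals $2^W\le(1+W/d)^d$, and for $W\ge d$ it is at most $(eW/d)^d$.

On a cell of the preceding layers, the inputs of the next layer are affine in $x$. Applying the count layer by layer gives

$$
\log(\text{number of cells})\le 2Ld\,\log(1+W/d)\qquad\text{for networks in }\mathcal S_{W,L}. \tag{7}
$$

A *chord* of a cell is its intersection with a line.

**Lemma 4.** *Let $\rho>0$, and suppose that there are at most $(8d\rho)^{-d}$ cells. Then each cell can be divided into parallel chords so that the chords of length at least $\rho$ cover at least half of $X$.*

*Proof.* A cell of diameter at most $4d\rho$ has normalized measure at most $(2d\rho)^d$. Together, such cells have measure at most $1/4$.

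Any other cell $P$ contains a segment $S$ of length $4d\rho$. Divide $P$ into chords parallel to $S$, and put $\alpha=1/(4d)$. Every point of $(1-\alpha)P+\alpha S\subset P$ lies on a chord of length at least $\rho$. This set has measure at least $(1-\alpha)^d|P|\ge\frac34|P|$. The long chords thus cover measure at least $9/16$. ∎

#### 5.2 Step 2: The targets

Let

$$
u(x)=-\sum_{j=1}^d\cos x_j .
$$

Along every unit-speed segment in $X$,

$$
\tfrac12\le u''\le1. \tag{8}
$$

For phases $\theta_1,\dots,\theta_k$, define

$$
\phi_\ell(z)=z+\Lambda\sin\big(2\pi(z+\theta_\ell)\big),\qquad \psi=\phi_k\circ\dots\circ\phi_1 .
$$

Since $d\le kW_F$, the first $k$ blocks can compute $u$. Each $\phi_\ell$ is one further block, with $W_F$ identical state terms of amplitude $B$ and frequency $2\pi$. Setting all unused amplitudes to zero shows that both $u$ and $\psi\circ u$ belong to $\mathcal F$.

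**Lemma 5.** *There is an absolute constant $\delta_0\in(0,1]$ with the following property. If $\Lambda$ exceeds an absolute constant and $h=\Lambda^{-k/2}$, then for some choice of phases the set*

$$
Z=\{x\in X:\ |\psi(u(x)+h)-\psi(u(x))|\ge\delta_0\}
$$

*has measure at least $3/4$.*

*Proof.* Put $Q(t)=|\sin\pi t|^{-1/4}$. If $\theta$ is uniform on $[0,1]$, then the density $\pi^{-1}(1-y^2)^{-1/2}$ of $\cos2\pi\theta$ belongs to $L^{3/2}$. Also, the integral of $|\sin\pi y|^{-3/4}$ over any interval of length $s$ is at most $C(s+s^{1/4})$. For all real $t$ and $\alpha\ne0$, Hölder's inequality therefore gives

$$
\mathbb E\,Q(t+\alpha\cos2\pi\theta)\le C\Big(\int_{-1}^1|\sin\pi(t+\alpha y)|^{-3/4}dy\Big)^{1/3}\le C_3\,(1+|\alpha|^{-1/4}). \tag{9}
$$

Choose the phases independently and uniformly, and fix $x$. Let $D_\ell$ be the difference of the orbits of $u(x)+h$ and $u(x)$ after $\ell$ maps, and let $\zeta_\ell$ be their midpoint. Then $D_0=h$ and

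$$
D_\ell=D_{\ell-1}+2\Lambda\sin(\pi D_{\ell-1})\cos\big(2\pi(\zeta_{\ell-1}+\theta_\ell)\big).
$$

Conditionally on the earlier phases, $\zeta_{\ell-1}+\theta_\ell$ is uniform modulo 1. If $\Lambda^{1/8}\ge\max\{2,C_3\}$, then (9) yields

$$
\mathbb E\,Q(D_\ell)\le C_3+\Lambda^{-1/8}\,\mathbb E\,Q(D_{\ell-1}).
$$

Since $Q(h)\le h^{-1/4}=\Lambda^{k/8}$, we obtain $\mathbb E\,Q(D_k)\le2C_3+1$.

After averaging over $x$, we can fix phases for which $\int_XQ(D_k)\le2C_3+1$. By Markov's inequality, $Q(D_k)\le8C_3+4$ on a set of measure at least $3/4$. On that set, $|D_k|\ge\pi^{-1}(8C_3+4)^{-4}=:\delta_0$. ∎

We fix these phases from now on.

#### 5.3 Step 3: The error along long chords

**Lemma 6.** *Let $\varepsilon<\delta_0/32$, and let $\Phi$ be a ReLU network.*

*(i) If $\|u-\Phi\|_{L^1(X)}\le\varepsilon$, then $\Phi$ has more than $(8d\rho_1)^{-d}$ cells, where $\rho_1=15\sqrt\varepsilon$.*

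*(ii) If $\|\psi\circ u-\Phi\|_{L^1(X)}\le\varepsilon$, then $\Phi$ has more than $(8d\rho_2)^{-d}$ cells, where $\rho_2=96R\sqrt h/\delta_0$.*

*Proof.* In each case, assume the contrary and apply Lemma 4. Let $Y$ be the union of the long chords, so that $|Y|\ge1/2$. We identify a long chord with an interval $I=[0,s]$ by arc length, and we write $E$ for the absolute error. The function $\Phi$ is affine on $I$.

(i) By (8), taking a second difference gives

$$
E(t)+2E(t+s/3)+E(t+2s/3)\ge \frac{s^2}{18},\qquad 0\le t\le s/3 .
$$

Integration shows that the mean of $E$ on $I$ is at least $s^2/108$. By Fubini's theorem in each cell, the total error is at least $\rho_1^2/216>\varepsilon$, a contradiction.

(ii) Put $f=\psi\circ u$, and let $t_0$ minimize $u$ on $I$. Obtain $I'$ from $I$ by removing the points within distance $2\sqrt h$ of $t_0$ or of an endpoint. Then $|I\setminus I'|\le8\sqrt h$, and (8) gives $|u'|\ge\sqrt h$ on $I'$.

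Starting from $t\in I'$ and moving away from $t_0$, we reach a unique $t^*\in I$ with

$$
u(t^*)=u(t)+h,\qquad |t^*-t|\le\sqrt h .
$$

The map $t\mapsto t^*$ is injective. By (8),

$$
\frac{dt^*}{dt}=\frac{|u'(t)|}{|u'(t^*)|}\ge\frac{|u'(t)|}{|u'(t)|+\sqrt h}\ge\frac12 .
$$

Hence $\int_{I'}E(t^*)\,dt\le2\int_IE$.

Let $\alpha$ be the slope of $\Phi$ on $I$. Since $|f|\le R$, we have

$$
\frac{|\alpha|s^2}{4}\le\int_I|\Phi|\le Rs+\int_IE.
$$

Using $s\ge\rho_2\ge4\sqrt h$, we obtain

$$
\int_{I'}|f(t^*)-f(t)|\,dt\le3\int_IE+|\alpha|s\sqrt h\le4\int_IE+4R\sqrt h .
$$

The integrand on the left is at least $\delta_0$ on $I'\cap Z$. It follows that

$$
\delta_0\,|I\cap Z|\le4\int_IE+12R\sqrt h\le4\int_IE+\frac{\delta_0}{8}\,|I| .
$$

Integrate this over all long chords. Since $|Y\cap Z|\ge1/4$, we get $\delta_0/4\le4\varepsilon+\delta_0/8$. This contradicts $\varepsilon<\delta_0/32$. ∎

#### 5.4 Step 4: Proof of Theorem 3

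Let $\rho=\min\{\rho_1,\rho_2\}$, and let $f$ be the corresponding target in Lemma 6. Since $d\le\Lambda L_F$, $R=2\Lambda L_F$, and $k\ge L_F/3$,

$$
8d\rho\le C\Lambda^2L_F^2\,\min\{\varepsilon^{1/2},\Lambda^{-L_F/12}\}\le C\Lambda^2L_F^2\,2^{-n/24}.
$$

Once $L_F$ exceeds an absolute constant, $C\Lambda^2L_F^2\le\Lambda^{L_F/48}\le2^{n/48}$. Every network within $\varepsilon$ of $f$ in $L^1$ then has at least $2^{dn/48}$ cells, and hence at least $dn/48$ neurons. If it belongs to $\mathcal S_{W,L}$, then (7) gives

$$
L\ge\frac{n}{96\,\log(1+W/d)} .
$$

Finally, we return to the original dimension. The reduced dimension satisfies $d'\ge\frac13\min\{d,W_FL_F\}$, and $\log(1+3y)\le3\log(1+y)$ for $y\ge0$. Both assertions of Theorem 3 follow. ∎

## Chapter 4: Further reading and concluding remarks

At width of order $W_F$, with the source channel available, the cubic dependence on $L_F$ in (1) can always be lowered to quadratic. In dimension $d\ge W_FL_F$ it cannot be lowered further, even in $L^1$. For sufficiently wide networks in fixed dimension, the optimal dependence is linear.

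The main case left open is that of narrow networks with few inputs. For $d=1$, with $W_F$, a large $B$, and a small $\varepsilon$ fixed, our results give only

$$
L_F\lesssim L_\infty(C_0W_F)\lesssim L_F^2 .
$$

Counting cells cannot close this gap. These targets have Lipschitz constant $2^{O(L_F)}$, so $2^{O(L_F)}$ affine pieces suffice to approximate them.

The lower bound is a worst-case statement about the class $\mathcal F$. The particular networks constructed in [2] may be cheaper to convert, and a given target function may be approximated more efficiently without a Fourier network as an intermediary. For such direct constructions, see [4, 5, 6]. We have also not optimized the size or precision of the ReLU weights, and it would be useful to know whether the same trade-off holds when they are restricted.

## References

[1] O. Davis and M. Motamed. Approximation power of deep neural networks: an explanatory mathematical survey. arXiv:2207.09511.

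[2] A. Kammonen, J. Kiessling, P. Plecháč, M. Sandberg, A. Szepessy, and R. Tempone. Smaller generalization error derived for a deep residual neural network compared to shallow networks. arXiv:2010.01887.

[3] O. Davis, G. Geraci, and M. Motamed. Approximation error and complexity bounds for ReLU networks on low-regular function spaces. arXiv:2405.06727.

[4] D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei. Deep neural network approximation theory. arXiv:1901.02220.

[5] Y. Lai, D. Sun, and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589.

[6] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[7] B. DasGupta and G. Schnitger. The power of approximating: a comparison of activation functions. *Advances in Neural Information Processing Systems*, 5, 1993.

[8] J. H. Reif and S. R. Tate. On threshold circuits and polynomial computation. *SIAM Journal on Computing*, 21, 1992.

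[9] S. Zhang, J. Lu, and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *Journal of Machine Learning Research*, 25, 2024.

[10] K. S. Trivedi and M. D. Ercegovac. On-line algorithms for division and multiplication. *IEEE Transactions on Computers*, C-26, 1977.

[11] J. E. Volder. The CORDIC trigonometric computing technique. *IRE Transactions on Electronic Computers*, EC-8, 1959.

[12] I. V. Oseledets. Constructive representation of functions in low-rank tensor formats. *Constructive Approximation*, 37, 2013.

[13] J. van der Hoeven. Fast evaluation of holonomic functions. *Theoretical Computer Science*, 210, 1999.

[14] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101.

[15] I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *International Conference on Machine Learning*, 2017.

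[16] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

[17] Z. Lian and M. Stenlund. Positive Lyapunov exponent by a random perturbation. *Dynamical Systems*, 27, 2012.

[18] P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probability Theory and Related Fields*, 80, 1988.

[19] T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *International Conference on Machine Learning*, 2018.
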